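# A Short Proof of Universal Approximation in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stuart and Wolf (2026) determined which distributions the standard contrastive architectures can approximate in Kullback–Leibler (KL) divergence. Two-tower CLIP approximates every joint law of two modalities with finite mutual information. Hadamard-CLIP does the same for any number of modalities. Sum-of-pairs CLIP approximates all pairwise conditionals, although in general not the joint. Their proofs regularize a log-density, approximate it uniformly, and convert the result into a KL bound. The pairwise case also needs a factorization theorem for information projections. We derive all three positive results from one elementary inequality, without approximating any log-density. The inequality shows that nearly optimal models converge and that their limit has the same moments as the data. These moments determine the joint law for Hadamard-CLIP, and the pairwise marginals for sum-of-pairs CLIP. The argument needs neither compact support nor Lebesgue densities.

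## 1 Introduction

A contrastive model encodes each modality separately and combines the embeddings into a score. Exponentiating the score turns the product of the marginals into a model of the joint law. This paper gives a short proof of the universal approximation theorems for such models. Subsection 1.1 reviews the existing proofs and the origins of our method. Subsection 1.2 lists the contributions, and Subsection 1.3 fixes notation.

### 1.1 Background and Literature Review

**Contrastive Learning and CLIP.** CLIP (Radford et al., 2021) scores a pair by the inner product of two unit vectors. With more modalities one can sum such products over all pairs. Saporta et al. (2024) showed that pairwise objectives miss parity-type dependence, and proposed a multilinear inner product instead. Hadamard-CLIP (Stuart and Wolf, 2026) is a multilinear score with learned coordinate weights.

**Existing Theory.** The results reproved here are Theorems 4.1, 4.2 and 5.1–5.3 of Stuart and Wolf (2026). Their proof for Hadamard-CLIP has five stages:

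1. The log-density ratio is truncated, and then made continuous by the theorems of Lusin and Tietze. Both its $L^1$ error and its exponential integral must be controlled.
2. The Stone–Weierstrass theorem approximates the result by a sum of products.
3. The factors are replaced by networks, using a telescoping error estimate.
4. The encoders are normalized by padding.
5. A stability estimate converts the accumulated errors into a KL bound.

For pairwise conditionals, they first invoke the existence and the product form of an information projection with prescribed marginals (Csiszár, 1975). The bimodal case of stage 2 also appears in Park et al. (2024, Lemma B.1). Stages 1 and 5 can be abbreviated by quoting the Donsker–Varadhan formula over continuous functions, but this only moves the regularization into the proof of that formula.

**Information Projections.** Our method comes from the theory of generalized projections. That minimizing sequences for relative entropy converge goes back to Csiszár (1975) and Topsøe (1979). The closest earlier work is Csiszár and Matúš (2003), who construct generalized reverse projections onto log-convex families. Lemma 3.1(i) below is a special case of their result, and the use of geometric means of densities is theirs. We prove the lemma from scratch, in a form where a single inequality supplies both the limit and the KL bound.

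**Relationship of our Work to Existing Literature.** The approximation theorems and the padding construction are due to Stuart and Wolf, and the projection principle to Csiszár and Matúš. What we add is the observation that a short proof of this principle replaces stages 1, 2 and 5, as well as the factorization theorem. Stage 3 then reduces to dominated convergence.

### 1.2 Contribution and Paper Organization

Section 2 states the setting. The contributions are as follows.

- **(C1)** *Approximation by moment matching* (Section 3). One lemma handles interactions of every order. Its proof uses the AM–GM inequality, completeness of $L^2$ and Fatou's lemma.
- **(C2)** *One proof for three architectures* (Sections 4 and 5). The three positive theorems are the cases of order $2$ and order $m$.
- **(C3)** *Fewer hypotheses* (Sections 4 and 5). With normalized encoders, the same proof covers unbounded and discrete modalities. No tail truncation of the score is needed.

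The appendix contains two short verifications: the encoder construction and the counterexample for sum-of-pairs CLIP.

### 1.3 Notation

There are $m\ge2$ modalities, and $[m]=\{1,\dots,m\}$. For a probability measure $\nu$ we write $\nu(\Phi)=\int\Phi\,d\nu$. Its marginals on $x_i$, on $(x_i,x_j)$, and on all variables but $x_i$ are $\nu_i$, $\nu_{ij}$ and $\nu_{-i}$. We write $\mathsf D(\cdot\|\cdot)$ for the KL divergence, with $0\log0=0$. The Euclidean norm is $|\cdot|$, the coordinatewise product is $\odot$, and $\mathbf 1$ is the all-ones vector.

## 2 Probabilistic Formulation

### 2.1 Problem Formulation

The following two assumptions are in force throughout.

**Assumption 2.1 (Data Distribution).** Each $\mathcal X_i\subset\mathbb R^{d_i}$ is a Borel set, and $\mu$ is a probability measure on $\mathcal X=\prod_i\mathcal X_i$. With $\mathsf P=\bigotimes_i\mu_i$, we have $\mathsf D(\mu\|\mathsf P)<\infty$. ◆

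This follows from conditions (A2) and (A3) of Stuart and Wolf. We do not need their condition (A1), which asks for Lebesgue densities.

**UA Assumption 2.2 (Encoder Families).** For each $i$ we are given a parametric family $\mathcal M_i\subset C^0(\mathcal X_i;\mathbb R)$. On each compact subset of $\mathcal X_i$, every function in $C^0(\mathcal X_i;\mathbb R)$ is a uniform limit of members of $\mathcal M_i$. ◆

A bounded measurable *tilting function* $\Phi:\mathcal X\to\mathbb R$ defines a model $\mu^\Phi$ by

$$
Z^\Phi=\mathsf P(e^\Phi),\qquad r^\Phi=e^\Phi/Z^\Phi,\qquad d\mu^\Phi=r^\Phi\,d\mathsf P .
$$

Expanding the logarithm gives, for every probability measure $\nu\ll\mathsf P$,

$$
\mathsf D(\nu\|\mu^\Phi)=\mathsf D(\nu\|\mathsf P)-\nu(\Phi)+\log Z^\Phi. \tag{KL}
$$

### 2.2 Multimodal Contrastive Learning

An *encoder* of latent dimension $D$ is a map $g_i:\mathcal X_i\to\mathbb R^D$ whose coordinates lie in $\mathcal M_i$. The corresponding *normalized encoder* is $\bar g_i=g_i/|g_i|$. At zeros of $g_i$ we let $\bar g_i$ be a fixed unit vector; on compact domains, the encoders that we normalize have no zeros. For $\tau>0$ and $\omega\in\mathbb R^D$, the *sum-of-pairs* and *Hadamard* scores are

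$$
\Phi^{\mathrm{clip}}(x)=\frac1\tau\sum_{i<j}\langle\bar g_i(x_i),\bar g_j(x_j)\rangle,
\qquad
\Phi^{\mathrm{Had}}(x)=\omega^\top\big(\bar g_1(x_1)\odot\cdots\odot\bar g_m(x_m)\big).
$$

Both are bounded. We denote their models by $\mu^{\mathrm{clip}}$ and $\mu^{\mathrm{Had}}$. For $m=2$, the first is two-tower CLIP.

For laws $\nu,\rho$ of a pair $(y,z)$, the chain rule for relative entropy reads $\mathsf D(\nu\|\rho)=\mathsf D(\nu_y\|\rho_y)+\mathbb E_{\nu_y}\mathsf D(\nu_{z|y}\|\rho_{z|y})$. Applying it twice to laws on $\mathcal X$ and dropping nonnegative terms gives

$$
\mathbb E_{x_j\sim\nu_j}\mathsf D(\nu_{x_i|x_j}\|\rho_{x_i|x_j})\le\mathsf D(\nu_{ij}\|\rho_{ij})\le\mathsf D(\nu\|\rho),\qquad i\ne j. \tag{Cond}
$$

## 3 General Universal Approximation

We fit $\mu$ as well as possible within a linear space of tilting functions, and then identify the limit of the fits. The infimum need not be attained.

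**Lemma 3.1 (Moment Matching).** *Let $V$ be a linear space of bounded measurable functions on $\mathcal X$. For $\Phi\in V$, define the excess loss*

$$
\Delta(\Phi)=\mathsf D(\mu\|\mu^\Phi)-\inf_{\Psi\in V}\mathsf D(\mu\|\mu^\Psi).
$$

*There is a probability measure $\nu\ll\mathsf P$ such that, for all $\Phi\in V$,*

$$
\text{(i)}\quad\mathsf D(\nu\|\mu^\Phi)\le\Delta(\Phi),\qquad\qquad\text{(ii)}\quad\nu(\Phi)=\mu(\Phi).
$$

**Proof.** All the losses are finite by (KL). Let $\Phi,\Psi\in V$ and $0<t<1$. Put $H=t\Phi+(1-t)\Psi\in V$ and

$$
A=\int(r^\Phi)^t(r^\Psi)^{1-t}\,d\mathsf P=\frac{Z^H}{(Z^\Phi)^t(Z^\Psi)^{1-t}}.
$$

By (KL), $-\log A=t\Delta(\Phi)+(1-t)\Delta(\Psi)-\Delta(H)$. Since $1-A\le-\log A$ and $\Delta(H)\ge0$,

$$
\int\Big[t\,r^\Phi+(1-t)\,r^\Psi-(r^\Phi)^t(r^\Psi)^{1-t}\Big]d\mathsf P\;\le\;t\Delta(\Phi)+(1-t)\Delta(\Psi). \tag{Gap}
$$

The integrand is nonnegative by the AM–GM inequality.

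*(1) The limit: take $t=\frac12$.* Then (Gap) reads

$$
\big\|\sqrt{r^\Phi}-\sqrt{r^\Psi}\big\|_{L^2(\mathsf P)}^2\le\Delta(\Phi)+\Delta(\Psi).
$$

Choose $\Psi_n\in V$ with $\Delta(\Psi_n)\to0$. The unit vectors $\sqrt{r^{\Psi_n}}$ form a Cauchy sequence in $L^2(\mathsf P)$. Hence, along a subsequence, $r^{\Psi_n}$ converges almost everywhere to a probability density $q$. Set $d\nu=q\,d\mathsf P$.

*(2) The KL bound: let $t\downarrow0$.* Put $\Psi=\Psi_n$ in (Gap), apply Fatou's lemma, and divide by $t$:

$$
\int\frac{t\,r^\Phi+(1-t)\,q-(r^\Phi)^tq^{1-t}}{t}\,d\mathsf P\le\Delta(\Phi).
$$

As $t\downarrow0$, this nonnegative integrand tends to $r^\Phi-q+q\log(q/r^\Phi)$, also where $q=0$. The limit has integral $\mathsf D(\nu\|\mu^\Phi)$, so Fatou's lemma gives (i).

*(3) The moments.* By (i), $\mathsf D(\nu\|\mu^\Phi)\le\mathsf D(\mu\|\mu^\Phi)$. Expand both sides by (KL) and cancel $\log Z^\Phi$. Since $\mathsf D(\nu\|\mathsf P)\ge0$, we obtain

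$$
\mu(\Phi)-\nu(\Phi)\le\mathsf D(\mu\|\mathsf P)\qquad\text{for all }\Phi\in V.
$$

A linear functional that is bounded above on a linear space is zero. This proves (ii). ∎

For $s\in[m]$, let $V_s$ be the linear span of the products $\prod_{i\in S}\varphi_i(x_i)$, where $S\subset[m]$ has $s$ elements and each $\varphi_i:\mathcal X_i\to\mathbb R$ is bounded and continuous.

**Theorem 3.2 (UA of Order $s$).** *There is a probability measure $\nu\ll\mathsf P$ that has the same marginal as $\mu$ on every set of $s$ modalities and satisfies*

$$
\inf_{\Phi\in V_s}\mathsf D(\nu\|\mu^\Phi)=0.
$$

*In particular, $\nu=\mu$ when $s=m$.*

**Proof.** Apply Lemma 3.1 to $V_s$. The infimum vanishes by (i). Given $S$ with $s$ elements and nonempty closed subsets $F_i$ of $\mathcal X_i$, apply (ii) to $\prod_{i\in S}e^{-n\operatorname{dist}(x_i,F_i)}$ and let $n\to\infty$. The two marginals then agree on all boxes $\prod_{i\in S}F_i$. Closed boxes form a $\pi$-system generating the Borel sets, so the marginals are equal. ∎

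It remains to express these tilting functions through encoders.

**Lemma 3.3 (Encoders).** *Let $\nu\ll\mathsf P$ be a probability measure, and suppose $\mathsf D(\nu\|\mu^\Phi)<\epsilon$.*

- *(a) If $\Phi\in V_2$, some sum-of-pairs score satisfies $\mathsf D(\nu\|\mu^{\mathrm{clip}})<\epsilon$.*
- *(b) If $\Phi\in V_m$, some Hadamard score satisfies $\mathsf D(\nu\|\mu^{\mathrm{Had}})<\epsilon$.*

**Proof.** (Sketch; full details in Appendix A.1.) Give each product in $\Phi$ its own latent coordinate, and give each modality its own padding coordinate. This represents $\Phi$ exactly by continuous maps into the unit sphere. Approximate these maps by encoders and apply dominated convergence in (KL). ∎

## 4 CLIP: Contrastive Learning $m=2$

For two modalities, the only pairwise marginal is the joint law. This gives Theorems 4.1 and 4.2 of Stuart and Wolf.

**Theorem 4.1 (Two-Tower CLIP, UA).** *Let $m=2$ and $\epsilon>0$. There are a latent dimension, normalized encoders and a temperature $\tau>0$ with*

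$$
\mathsf D(\mu\|\mu^{\mathrm{clip}})<\epsilon.
$$

*If $\mathcal X$ is compact, the same bound is achieved by an unnormalized score $\langle g_1,g_2\rangle/\tau$, for any prescribed $\tau>0$.*

**Proof.** Theorem 3.2 with $s=m=2$ gives $\Phi\in V_2$ with $\mathsf D(\mu\|\mu^\Phi)<\epsilon$. Lemma 3.3(a) yields the first claim.

For the second, write $\tau\Phi=\langle\varphi_1(x_1),\varphi_2(x_2)\rangle$ with continuous vector-valued maps $\varphi_i$, and approximate them uniformly by encoders. The scores converge uniformly to $\Phi$, so their losses converge by (KL). ∎

## 5 Contrastive Learning $m>2$

The next three theorems carry the same numbers as in Stuart and Wolf (2026). The first is their negative result. We include it for completeness, using their example and a condensed form of their argument.

**Theorem 5.1 (Sum of Pairs, No UA of the Joint).** *For each $m\ge3$ there are a measure $\mu$ on $[-1,1]^m$, with a continuous positive Lebesgue density, and a constant $\kappa>0$ such that every sum-of-pairs score satisfies*

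$$
\mathsf D(\mu\|\mu^{\mathrm{clip}})\ge\mathbb E_{x_{-3}\sim\mu_{-3}}\mathsf D\big(\mu_{x_3|x_{-3}}\|\mu^{\mathrm{clip}}_{x_3|x_{-3}}\big)\ge\kappa.
$$

**Proof.** See Appendix A.2. ∎

The two positive results follow at once from Section 3. Both hold for every $m\ge2$.

**Theorem 5.2 (Sum of Pairs, UA of Pairwise Conditionals).** *For every $\epsilon>0$ there are a latent dimension, normalized encoders and a temperature $\tau>0$ such that, simultaneously for all $i\ne j$,*

$$
\mathbb E_{x_j\sim\mu_j}\mathsf D\big(\mu_{x_i|x_j}\|\mu^{\mathrm{clip}}_{x_i|x_j}\big)<\epsilon.
$$

**Proof.** Take $\nu$ from Theorem 3.2 with $s=2$. By Lemma 3.3(a), some score satisfies $\mathsf D(\nu\|\mu^{\mathrm{clip}})<\epsilon$. Apply (Cond) with $\rho=\mu^{\mathrm{clip}}$, and use $\nu_{ij}=\mu_{ij}$. ∎

**Theorem 5.3 (Hadamard-CLIP, Universal Approximation).** *For every $\epsilon>0$ there are a latent dimension $D$, normalized encoders and a weight vector $\omega\in\mathbb R^D$ with*

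$$
\mathsf D(\mu\|\mu^{\mathrm{Had}})<\epsilon.
$$

**Proof.** Apply Theorem 3.2 with $s=m$, so that $\nu=\mu$, and then Lemma 3.3(b). ∎

**Remark 5.4 (Constant Weights).** The construction gives $\omega=c\mathbf 1$ with $c>0$. Theorem 5.3 therefore also covers the multilinear score of Saporta et al. (2024) with a learnable temperature. ◆

**Remark 5.5 (Exact Error of Sum of Pairs).** Let $\nu$ be as in the proof of Theorem 5.2. Every sum-of-pairs score has the same mean under $\mu$ and $\nu$, so (KL) gives

$$
\mathsf D(\mu\|\mu^{\mathrm{clip}})=\big[\mathsf D(\mu\|\mathsf P)-\mathsf D(\nu\|\mathsf P)\big]+\mathsf D(\nu\|\mu^{\mathrm{clip}}).
$$

The last term has infimum zero, so the bracket is the exact approximation error of the architecture. On finite alphabets it is the total connected information of orders above two (Schneidman et al., 2003). Zhang et al. (2026, Proposition 4) use a related decomposition for three modalities. ◆

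## 6 Conclusion and Future Work

The positive expressivity theorems share one mechanism. Nearly optimal models converge to a law that matches the data on every available tilting function. Products over all modalities determine the joint law, while products over pairs determine the pairwise marginals.

Like the original proof, ours gives no upper bound on the latent dimension. We have also not revisited the separate lower bound on that dimension in Proposition 4.3 of Stuart and Wolf (2026). It would be interesting to know whether a quantitative form of Lemma 3.1, on finite-dimensional spaces, leads to sharp rates.

## Appendix A. Technical Proofs

The first subsection constructs the encoders. The second verifies the counterexample, which is independent of the positive results.

### A.1 Proof of Lemma 3.3

Let $s=2$ in case (a) and $s=m$ in case (b).

*(1) Exact representation.* Write

$$
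\Phi(x)=c\sum_{k=1}^K\prod_{i\in S_k}\varphi_{ik}(x_i),
$$

where $c>0$ and each $S_k$ has $s$ elements. Set $\varphi_{ik}=0$ for $i\notin S_k$, and put $\varphi_i=(\varphi_{i1},\dots,\varphi_{iK})$. Replacing every $\varphi_i$ by $\alpha\varphi_i$ and $c$ by $\alpha^{-s}c$, with $\alpha>0$, leaves $\Phi$ unchanged. We may therefore assume $|\varphi_i|\le1$.

With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, define continuous unit vectors

$$
u_i=\Big(\varphi_i,\ \sqrt{1-|\varphi_i|^2}\;e_i\Big)\in\mathbb R^{K+m}.
$$

Each of the last $m$ coordinates is nonzero for at most one modality, so these coordinates contribute to neither score. Hence

$$
\Phi=c\sum_{i<j}\langle u_i,u_j\rangle\quad\text{in case (a)},\qquad
\Phi=c\,\mathbf 1^\top(u_1\odot\cdots\odot u_m)\quad\text{in case (b)}.
$$

Take $\tau=1/c$ or $\omega=c\mathbf 1$, respectively.

*(2) Passage to encoders.* Choose compact sets $\mathcal K_{i,n}\subset\mathcal X_i$, increasing in $n$, with $\mu_i(\mathcal K_{i,n})\to1$. If $\mathcal X_i$ is compact, take $\mathcal K_{i,n}=\mathcal X_i$; otherwise use inner regularity of $\mu_i$.

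UA Assumption 2.2, applied to each coordinate, gives encoders $g_{i,n}$ with $|g_{i,n}-u_i|<1/n$ on $\mathcal K_{i,n}$. Then $g_{i,n}$ has no zero on $\mathcal K_{i,n}$, and $\bar g_{i,n}\to u_i$ holds $\mu_i$-almost everywhere.

Let $\Phi_n$ be the score built from the $\bar g_{i,n}$, with the same $\tau$ or $\omega$. These scores are uniformly bounded, because the embeddings are unit vectors. They converge to $\Phi$ almost everywhere under $\mathsf P$, and hence under $\nu$. Dominated convergence gives $\nu(\Phi_n)\to\nu(\Phi)$ and $Z^{\Phi_n}\to Z^\Phi$. By (KL), $\mathsf D(\nu\|\mu^{\Phi_n})<\epsilon$ for all large $n$. ∎

### A.2 Proof of Theorem 5.1

Let $\mathsf P$ be uniform on $[-1,1]^m$, and let $d\mu=r\,d\mathsf P$ with $r=1+\frac12x_1x_2x_3$. Integrating out any one of $x_1,x_2,x_3$ removes the second term. Thus $\mu$ and $\mathsf P$ have the same single and pairwise marginals, and $\mu_{-3}=\mathsf P_{-3}$. It follows that $r$ is also the density of $\mu_{x_3|x_{-3}}$ with respect to $\mu_3$.

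Let $\Phi$ be any sum-of-pairs score. Then $\mu(\Phi)=\mathsf P(\Phi)$, and Jensen's inequality gives

$$
\begin{aligned}
\mathbb E_{\mu_{-3}}\mathsf D\big(\mu_{x_3|x_{-3}}\|\mu^\Phi_{x_3|x_{-3}}\big)
&=\mathsf D(\mu\|\mathsf P)-\mu(\Phi)+\int\log\Big(\int e^\Phi\,d\mu_3\Big)d\mu_{-3}\\
&\ge\mathsf D(\mu\|\mathsf P)-\mu(\Phi)+\mathsf P(\Phi)\\
&=\mathsf D(\mu\|\mathsf P).
\end{aligned}
$$

Take $\kappa=\mathsf D(\mu\|\mathsf P)$, which is positive because $\mu\ne\mathsf P$. The first inequality in the theorem follows from the chain rule. ∎
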